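# Learning Arbitrary Stochastic Games Against an Unseen Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every finite zero-sum stochastic game can be learned in polynomially many plays by an agent that never sees the opponent's actions. We assume no irreducibility and no bound on the diameter. In the undiscounted setting the agent is not told how long a play will last, so it must learn to play well uniformly in the horizon. The number of plays is a polynomial in the numbers of states and actions and in $1/\epsilon$, multiplied by $\log\log(1/p_{\min})$, where $p_{\min}$ bounds the nonzero transition probabilities from below. In the discounted setting this factor is replaced by the double logarithm of the horizon. Both factors are necessary. Our bounds concern experience, not running time.

## 1 Introduction

[Pivazyan & Shoham 2002] separate the time needed to learn a game from the time needed to collect its reward, which is spent even when the game is known. They also observe that hiding information does a zero-sum opponent little good. By avoiding some actions he confines himself to a subgame, whose value is at least that of the game. Their Theorem 4.6 makes this quantitative for an agent that sees the opponent's actions. Its bound is polynomial in a mixing time or a hitting parameter. It assumes irreducibility in the undiscounted case and is polynomial in the horizon in the discounted case.

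We ask whether learning stays cheap when all these assumptions are dropped. To keep the two costs apart we measure learning in *plays*, each long enough for the value to be collected. There are three obstacles.

First, collecting the value can take a number of steps doubly exponential in the number of states, even with deterministic transitions [Hansen, Ibsen-Jensen & Miltersen 2011]. A bound logarithmic in that time would still be exponential. Second, an undiscounted game may have no near-optimal stationary policy [Blackwell & Ferguson 1968]. Third, an agent that does not see the opponent's actions cannot estimate the transition function.

Suppose there are $n$ states, $m_1$ actions for the agent and $m$ joint actions. We prove the following, where $\tilde O$ hides logarithms of the polynomial factors and of the confidence parameter.

- In undiscounted games, $\tilde O(n^4m_1m\,\epsilon^{-2}\log\log(1/p_{\min}))$ plays suffice to earn on average the value of the opponent's subgame, up to $\epsilon$ (Theorem 5.2).
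- In discounted games with horizon $H$, $\tilde O(n^3m_1^2\,\epsilon^{-2}\log\log H)$ plays suffice. The transition probabilities and the number of opponent actions are unrestricted (Theorem 4.3).
- Neither double logarithm can be improved (Theorem 7.1).
- In one infinite play, the agent can earn nearly the value of every state that it visits infinitely often (Theorem 6.1).

Section 2 fixes the setting and Section 3 develops the learning method. Sections 4 to 6 apply it, and Section 7 proves the lower bound.

## 2 Background

### 2.1 Stochastic Games

**Definition 2.1** A zero-sum stochastic game (SG) $G=(S,A_1,A_2,p,r)$ consists of

- a set $S$ of $n$ states;
- sets $A_1$ and $A_2$ of $m_1$ agent actions and $m_2$ opponent actions, with $m=m_1m_2$;
- the law $p(s,a,b,\cdot)$ of the next state;
- the mean $r(s,a,b)$ of the agent's reward, a random number in $[0,1]$.

Moves are simultaneous. The joint law of the reward and the next state depends only on $(s,a,b)$.

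For a discount factor $\alpha$ put $\lambda=1-\alpha$ and $H=1/\lambda$. We call $\lambda$ the *rate*. Let $v_\lambda:S\to[0,1]$ be the value for the payoff $\sum_t\lambda\alpha^{t-1}r_t$. We use two classical facts.

**Theorem 2.1 ([Shapley 1953])** *There is a stationary mixed policy $x^*$ such that for all $s$ and $b$,*
$$\sum_a x^*(s,a)\Big[\lambda r(s,a,b)+\alpha\sum_{j}p(s,a,b,j)v_\lambda(j)\Big]\ge v_\lambda(s).\tag{1}$$

**Theorem 2.2 ([Bewley & Kohlberg 1976])** *For small $\lambda$, $v_\lambda$ is a convergent power series in $\lambda^{1/\ell}$ for some positive integer $\ell$. In particular it has a limit $v_0$, and $\|dv_\lambda/d\lambda\|=O(\lambda^{1/\ell-1})$.*

All norms are maximum norms. The limit $v_0$ is the undiscounted value. A player who knows $G$ can guarantee it, up to $\epsilon$, with one policy for all sufficiently long horizons [Mertens & Neyman 1981].

### 2.2 The Learning Problem

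**Definition 2.2** The agent plays an unknown SG $K$ times. Before play $k$ the opponent chooses its initial state $s^k$ and its length $N\ge N_0$. The agent is not told $N$ until the play ends. It observes only the states, its own actions and its rewards. The opponent knows the game, the agent's algorithm and the whole past. The *return* $R_k$ is $\sum_{t\le N}\lambda\alpha^{t-1}r_t$ in the discounted setting and $\frac1N\sum_{t\le N}r_t$ in the undiscounted setting.

A minimum length $N_0$ is needed even in a known game. The agent has no reset button, and the plays may be consecutive pieces of one trajectory.

**Definition 2.3** A *subgame* restricts the opponent to a nonempty set of actions in each state. The *revealed subgame* allows, in each state where he has moved, exactly the actions he used there during the $K$ plays. Elsewhere it allows all actions. If $\hat v$ is its discounted or undiscounted value, according to the setting, the *regret* is
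$$\sum_{k\le K}\big(\hat v(s^k)-R_k\big).$$

Since $\hat v$ is at least the value of $G$, our upper bounds also hold against that value. We regard a subgame as an SG with action set $A_2$ by replacing forbidden actions with copies of allowed ones.

## 3 Reinforcement Learning by Balancing

Since no model can be estimated, we keep weights on hypotheses, each of which proposes a policy and a value function. Trying them one at a time would cost as many plays as there are hypotheses. We want to pay only the logarithm of that number.

The agent forms one value function $u$ of its own. It tests a hypothesis only at a state where that hypothesis exceeds $u$ the most. There a correct hypothesis also certifies that $u$ does not drift down. The agent chooses $u$ and its mixed action so that, whichever action is drawn, the same fraction of the total weight is tested.

Several ingredients have known origins. Multiplicative weights with bandit feedback come from [Auer et al. 2002], and experts that may abstain from [Freund et al. 1997]. Our choice of $u$ is modeled on the balanced points that [Chen, Li & Yannakakis 2024] use to find fixed points of contractions. Our choice of action is a matrix scaling [Sinkhorn 1967].

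Fix $\epsilon\in(0,1/4]$ and put
$$\eta=\frac{\epsilon}{96},\qquad \kappa=\frac{\eta}{(2n-1)m_1}.$$
For $u:S\to\mathbb R$ and a step from $s$ to $s'$ with reward $r$, let
$$\Delta(u)=\lambda(r+\epsilon)+(1-\lambda)u(s')-u(s).$$

**Definition 3.1** A *hypothesis* $\theta$ is a stationary policy $x_\theta$ with full support together with a function $V_\theta:S\to[0,1]$. It is *sound* for $(s,b)$ at rate $\lambda$ if
$$E\left[\frac1{1+\eta\Delta(V_\theta)}\right]\le1$$
when the state is $s$, the opponent plays $b$, and $a$ is drawn from $x_\theta(s,\cdot)$.

Let $\Theta$ be a finite set of hypotheses with positive weights $w$, and write $|w|=\sum_\theta w_\theta$. Define
$$F(w,s,u)=\frac1\kappa\ln\sum_\theta w_\theta\, e^{(2n-1)\kappa\max_j(V_\theta(j)-u(j))}+2\sum_ju(j)-u(s)$$
and $\Phi(w,s)=\inf_uF(w,s,u)$. Adding a constant to $u$ does not change $F$. Given $u$, let $\rho$ be the probability vector on $\Theta$ proportional to the terms inside the logarithm.

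**Lemma 3.1 (Balancing States)** *The infimum is attained, $\Phi$ is convex in the vector $\ln w$, and*
$$\kappa^{-1}\ln|w|\le\Phi(w,s)\le\kappa^{-1}\ln|w|+2n.\tag{2}$$
*Every minimizer $u$ satisfies $\max u-\min u\le1$. For every minimizer there are probability vectors $z_\theta$ on $S$, supported on the maximizers of $V_\theta-u$, with $\sum_\theta\rho_\theta z_\theta(s)=1/(2n-1)$.*

**Proof:** If $\min u=0$, then $F\ge\kappa^{-1}\ln|w|+\sum_ju(j)$. This gives attainment and the lower bound. The choice $u=0$ gives the upper bound. The function $F$ is jointly convex in $(\ln w,u)$, so $\Phi$ is convex in $\ln w$.

At a minimizer, zero is a subgradient of $F$ in $u$. By the chain rule there are $z_\theta$, supported as stated, such that
$$(2n-1)\sum_\theta\rho_\theta z_\theta(j)=2-\mathbf 1\{j=s\}\quad\text{for all }j.$$
In particular every state $j$ maximizes $V_\theta-u$ for some $\theta$. Hence $u(j)-u(i)\le V_\theta(j)-V_\theta(i)\le1$ for all $i$. ■

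**Lemma 3.2 (Balancing Actions)** *For every state $s$ and probability vector $\nu$ on $\Theta$, there is a mixed action $\pi$ with full support such that the numbers*
$$y_\theta(a)=\frac{x_\theta(s,a)/\pi(a)}{\sum_{a'}x_\theta(s,a')/\pi(a')}$$
*satisfy $\sum_\theta\nu_\theta y_\theta(a)=1/m_1$ for all $a$.*

**Proof:** For $f\in\mathbb R^{A_1}$ consider
$$\sum_\theta\nu_\theta\ln\sum_ax_\theta(s,a)e^{f(a)}-\frac1{m_1}\sum_af(a).$$
Adding a constant to $f$ does not change this expression. When $\max f=0$ it is at least $\ln\min_{\theta,a}x_\theta(s,a)+\sum_a|f(a)|/m_1$. So it has a minimizer $f$. Its gradient vanishes there, which is the claim for $\pi$ proportional to $e^{-f}$. ■

**Algorithm 3.1 (Balancing Step)** The inputs are the weights $w$, the current state $s$, the initial state $s_0$ of the play, a rate $\lambda$ and a *target* $g\in[-1,1]$.

1. Take $u$ and $z$ from Lemma 3.1, with $u$ shifted so that $u(s_0)=g$.
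2. Take $\pi$ and $y$ from Lemma 3.2 for $\nu_\theta=(2n-1)\rho_\theta z_\theta(s)$.
3. Draw $a$ from $\pi$, and observe $r$ and $s'$.
4. Set $w'_\theta=w_\theta\big(1+\eta\,z_\theta(s)\,y_\theta(a)\,\Delta(u)\big)$.

Ties are broken by a fixed measurable rule. Since $\|u\|\le2$ and $|\Delta(u)|\le4$, the weights stay positive.

**Theorem 3.3 (One Step)** *For every outcome of the step,*
$$\Phi(w',s')\le\Phi(w,s)+\lambda\big(r+\epsilon-u(s')\big),\tag{3}$$
$$\Phi(w',s_0)\le\Phi(w,s)+\lambda(r+\epsilon)+(1-\lambda)u(s')-g.\tag{4}$$
*If the opponent plays $b$, $\theta$ is sound for $(s,b)$, and $V_\theta(s_0)\ge g$, then $E[1/w'_\theta]\le1/w_\theta$.*

**Proof:** For every $a$ we have $\sum_\theta\rho_\theta z_\theta(s)y_\theta(a)=\kappa/\eta$. So at fixed $u$ the update multiplies the sum inside the logarithm of $F$ by exactly $1+\kappa\Delta(u)$. Hence for every state $j$,
$$\Phi(w',j)\le F(w',j,u)\le\Phi(w,s)+\Delta(u)+u(s)-u(j).$$
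The choices $j=s'$ and $j=s_0$ give (3) and (4).

For the last claim we may assume $z_\theta(s)>0$. Then $f=V_\theta-u$ is largest at $s$, and $f(s)\ge f(s_0)\ge0$. So for every outcome,
$$\Delta(u)-\Delta(V_\theta)=f(s)-(1-\lambda)f(s')\ge0.$$
By convexity, $\frac1{1+tX}\le1+t\big(\frac1{1+X}-1\big)$ for $t\in[0,1]$ and $X>-1$. Also $\pi(a)y_\theta(a)=Cx_\theta(s,a)$, where $C>0$ does not depend on $a$. Therefore
$$E\Big[\frac{w_\theta}{w'_\theta}\Big]\le1+Cz_\theta(s)\,E_{a\sim x_\theta(s,\cdot)}\Big[\frac1{1+\eta\Delta(u)}-1\Big]\le1.\qquad■$$

Next we pass from steps to plays.

**Definition 3.2** A *routine* conducts one play, given $s_0$, $g$ and weights $w_1$. At each time $t$ it makes a balancing step, which turns $w_t$ into $w_{t+1}$. The rate and the pairs $(x_\theta,V_\theta)$ may depend on the past, but the index set $\Theta$ is fixed. At the end it returns the weights
$$w^+_\theta=\prod_{t\le N}w_{t+1,\theta}^{\,q_t},$$
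where $q$ is a probability vector determined by $N$. The routine is *adequate* if it has two properties.

- **(A)** For each $s_0$ there is a function $\Psi(w)$, obeying the bounds in (2), such that every play with return $R$ satisfies $\Psi(w^+)\le\Psi(w_1)+R-g+8\epsilon$.
- **(B)** For every subgame, with value $\hat v$, there is one $\theta\in\Theta$ that at all times is sound for all allowed $(s,b)$ and satisfies $V_\theta\ge\hat v-2\epsilon$.

It remains to search for the right target. Given $K$ and $\delta\in(0,1)$, let
$$B=1+\big\lceil2n+\kappa^{-1}\ln(K|\Theta|^2/\delta)\big\rceil.$$

**Algorithm 3.2** A separate copy handles the plays from each initial state $s_0$. It starts with $U=h=1$.

1. Begin a *run*, with weights $w_\theta=1/|\Theta|$ and target $g=U-h$.
2. Conduct each play by the routine, passing its output weights to the next play. The *shortfall* of the run is the sum of $g-8\epsilon-R_k$ over its plays.
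3. If the shortfall exceeds $B-1$, the run is *aborted*. Set $U=g$, double $h$ and go to step 1.
4. Otherwise, if $h>\epsilon$ and the run has had $B/h$ plays, it is *completed*. Halve $h$ and go to step 1.

A run with $g\le0$ is never aborted. So $0<U\le1$, $h\le1$ and $g\in[-1,1]$ throughout.

**Theorem 3.4 (Regret)** *With an adequate routine, against any opponent, with probability at least $1-\delta$ the regret of Algorithm 3.2 is at most*
$$11\epsilon K+20nB\log_2(2/\epsilon).$$

**Proof:** Fix a run and an index $\theta$. Define $\tilde w_\theta$ with the same update factors and the same averaging as $w_\theta$, but skip every step at which $\theta$ is unsound for $(s_t,b_t)$ or $V_\theta(s_0)<g$. Whether a step is skipped is determined by the past and $b_t$.

Condition on everything before a play, including its length. Theorem 3.3 gives $E[1/\tilde w_{t+1,\theta}]\le1/\tilde w_{1,\theta}$ for each $t$. By the inequality of arithmetic and geometric means, $1/\tilde w^+_\theta\le\sum_tq_t/\tilde w_{t+1,\theta}$. So $1/\tilde w_\theta$ is a nonnegative supermartingale from play to play.

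There are at most $K$ runs. By the maximal inequality and a union bound, with probability at least $1-\delta$ we have $\tilde w_\theta\ge\delta/(K|\Theta|^2)$ for all $\theta$ after every play. Assume this event.

Take the $\theta$ that (B) gives for the revealed subgame. Fix $s_0$ and let $v^\circ=\hat v(s_0)-2\epsilon$. In a run with $g\le v^\circ$ no step is skipped, so $w_\theta=\tilde w_\theta$. Summing (A) and using (2), the shortfall of such a run is at most $2n-\kappa^{-1}\ln w_\theta\le B-1$. Thus only runs with $g>v^\circ$ are aborted, and the gap $e=U-v^\circ$ stays nonnegative.

Let the *cost* of a run be the sum of $v^\circ-8\epsilon-R_k$ over its plays. The shortfall never exceeds $B$, and $v^\circ-g=h-e$. So an aborted run costs at most $B$, and a completed run at most $B(2-e/h)$. The last, unfinished run costs at most $2B$ plus $\epsilon$ per play.

Since $h$ starts at 1 and never exceeds 1, there are no more aborted runs than completed ones. Hence the finished runs together cost at most
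$$B\sum_{\text{completed runs}}(3-e/h).$$
Between two completed runs with the same $h$, a run with step $h/2$ is aborted, and this lowers $e$ by $h/2$. So each value of $h$ contributes at most six positive terms, each at most 3. At most $\log_2(2/\epsilon)$ values of $h$ exceed $\epsilon$.

The total cost for $s_0$ is therefore at most $20B\log_2(2/\epsilon)$ plus $\epsilon$ per play. Regret exceeds cost by $10\epsilon$ per play. Summing over $s_0$ finishes the proof. ■

## 4 Reinforcement Learning in Discounted Stochastic Games

We need a small set of hypotheses that contains a sound one for every game. A grid with even spacing would put $\log H$ into $\ln|\Theta|$. We get $\log\log H$ by showing that relative accuracy is enough.

Continuity of values under relative perturbations, uniformly in the discount, is due to [Solan 2003]. We need a version for soundness. It comes from applying to the values a convex function with a kink at each of them. Put
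$$\zeta=\frac{\epsilon}{12},\qquad\gamma=\frac{\zeta}{4n},\qquad\beta=\frac\gamma4.$$

**Definition 4.1** For $v:S\to[0,1]$ let
$$W_v(s)=(1-2\zeta)v(s)+\zeta v(s)^2+\frac\zeta n\sum_j|v(s)-v(j)|.$$

Then $W_v$ takes values in $[0,1]$, $\|W_v-v\|\le2\zeta$, and $\|W_v-W_{v'}\|\le2\|v-v'\|$. Also $|W_v(j)-W_v(s)|\le2|v(j)-v(s)|$.

**Theorem 4.1 (Continuity I)** *Let $G$ and $G'$ have the same states and actions. Let $v=v_\lambda$ and $x^*$ be as in Theorem 2.1 for $G$, and let $(x,V)$ be a hypothesis. Fix $(s,b)$. Let $P$ and $\bar r$ be the law of the next state and the mean reward under $x^*$ in $G$. Let $P'$ and $\bar r'$ be those under $x$ in $G'$. Suppose that for all $j$,*

1. $|P'(j)-P(j)|\le\gamma P(j)+\zeta\lambda/n$ *and* $|\bar r'-\bar r|\le\zeta$;
2. $|V(j)-W_v(j)|\le\zeta$ *and* $\big|V(j)-V(s)-W_v(j)+W_v(s)\big|\le\gamma|v(j)-v(s)|+\zeta\lambda$.

*Then $(x,V)$ is sound for $(s,b)$ in $G'$.*

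**Proof:** Let $\psi(X)=X-2\eta X^2$. Since $1/(1+X)\le1-X+2X^2$ for $X\ge-1/2$, it suffices to show that $E\psi(\Delta(V))\ge0$ in $G'$.

Write $d=v(s')-v(s)$, $D=V(s')-V(s)$ and $D_W=W_v(s')-W_v(s)$. Expand $D_W$ by Definition 4.1. The term $j=s$ contributes $(\zeta/n)|d|=4\gamma|d|$. Bound each other absolute value below by its tangent at $v(s)$. This gives
$$D_W\ge\sigma d+\zeta d^2+4\gamma|d|,$$
where $\sigma\in[1-3\zeta,1+\zeta]$ does not depend on $s'$.

Now $2\eta D_W^2\le8\eta d^2=\zeta d^2$, and $\psi$ is 2-Lipschitz on $[-1,1]$. So condition 2 gives
$$\psi(D)\ge\sigma d+2\gamma|d|-2\zeta\lambda.$$
The quantity $\sigma d+2\gamma|d|$ has absolute value at most $2|d|$. By condition 1, its expectations under $P'$ and $P$ differ by at most $2\gamma E_P|d|+2\zeta\lambda$. Hence $E_{P'}\psi(D)\ge\sigma E_Pd-4\zeta\lambda$. Inequality (1) says $\alpha E_Pd\ge\lambda(v(s)-\bar r)$, so
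$$\alpha E_{P'}\psi(D)\ge\lambda\big(v(s)-\bar r-7\zeta\big).$$

Finally, $\Delta(V)=\alpha D+\lambda Y$, where $Y=r+\epsilon-V(s)$ and $Y^2\le2$. By concavity of $\psi$,
$$E\psi(\Delta(V))\ge\lambda\big(v(s)-V(s)+\bar r'-\bar r+\epsilon-7\zeta-4\eta\big)\ge\lambda(\epsilon-11.5\zeta)>0.\qquad■$$

**Lemma 4.2 (Continuity II)** *If $(x,V)$ is sound for all $(s,b)$ in some game, then that game has $v_\lambda\ge V-\epsilon$.*

**Proof:** By Jensen's inequality, soundness implies $E\Delta(V)\ge0$. This is inequality (1) for the policy $x$ and the function $V-\epsilon$. Iterating it shows that $x$ guarantees $V-\epsilon$. ■

For $\tau\in(0,1]$ define the geometric grid
$$Q_\tau=\{0\}\cup\{(1-\beta)^i:0\le i\le\lceil\beta^{-1}\ln(1/\tau)\rceil\}.$$
Rounding $X\in[0,1]$ down to $Q_\tau$ changes it by at most $\beta X+\tau$. Rounding it up to a positive element changes it by at most $2\beta X+\tau$.

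**Algorithm 4.1** Let $\tau=\beta\lambda/m_1$ and $N_0=\lceil H\ln(1/\epsilon)\rceil$.

1. Let $\Theta$ consist of all hypotheses $(x,V)$ of the following form. Each $x(s,\cdot)$ is proportional to a vector of positive elements of $Q_\tau$. The least value of $V$ and the gaps between its consecutive sorted values lie in $Q_\tau$.
2. Let the routine use the rate $\lambda$ throughout, with $q_t=\lambda\alpha^{t-1}$ for $t<N$ and $q_N=\alpha^{N-1}$.
3. Run Algorithm 3.2 with this routine.

Earlier work treats either long horizons or an unseen opponent. For MDPs, regret independent of the horizon was obtained by [Zhang, Ji & Du 2022], following [Li, Wang & Yang 2021]. Against an unseen opponent, [Tian et al. 2021] obtained regret of order $K^{2/3}$. [Liu et al. 2026a] introduced a benchmark close to our revealed subgame, and [Liu et al. 2026b] reached order $\sqrt K$. Those three papers allow different parameters at each stage, and their bounds grow polynomially with the horizon.

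Write $L(X)=\ln\ln(16X)$.

**Theorem 4.3 (Main, Discounted)** *In every discounted SG and against every opponent, with probability at least $1-\delta$ the regret of Algorithm 4.1 is at most*
$$11\epsilon K+O\Big(\frac{n^2m_1}{\epsilon}\ln\frac1\epsilon\,\Big[nm_1\Big(L(H)+\ln\frac{nm_1}\epsilon\Big)+\ln\frac K\delta\Big]\Big).$$

**Proof:** We have $|\Theta|\le n!\,|Q_\tau|^{n(m_1+1)}$ and $|Q_\tau|=O(\frac n\epsilon\ln\frac{nm_1H}\epsilon)$. So by Theorem 3.4 it suffices to show that the routine is adequate.

(A) Let $\Psi(w)=\Phi(w,s_0)$ and $\Phi_t=\Phi(w_t,s_t)$. Adding $\alpha$ times (3) to $\lambda$ times (4) gives
$$\alpha\Phi_{t+1}+\lambda\Psi(w_{t+1})\le\Phi_t+\lambda(r_t+\epsilon-g).$$
Multiply by $\alpha^{t-1}$ and sum over $t<N$. Then add $\alpha^{N-1}$ times (4) at time $N$. The result is
$$\sum_tq_t\Psi(w_{t+1})\le\Psi(w_1)+R+\epsilon-g+2\alpha^N.$$
Here $\alpha^N\le\epsilon$, and by convexity the left side is at least $\Psi(w^+)$.

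(B) Let $v$ and $x^*$ belong to the subgame. Round each $x^*(s,a)$ up to a positive element of $Q_\tau$ and normalize. The normalizing sum lies in $[1,1+3\beta]$, so the resulting policy has
$$|x(s,a)-x^*(s,a)|\le3\beta x^*(s,a)+\tau.$$
Since $m_1\tau=\beta\lambda$, this gives condition 1 of Theorem 4.1, with $G$ and $G'$ both equal to the subgame.

Sort the values of $W_v$. Round the least value and all gaps down to $Q_\tau$, and let $V$ consist of the partial sums. Each value changes by at most $\beta+n\tau\le\zeta$. Each difference $W_v(j)-W_v(s)$ changes by at most $2\beta|v(j)-v(s)|+n\tau$. This gives condition 2. So $(x,V)\in\Theta$ is sound, and $V\ge v-3\zeta$. ■

Choosing $\epsilon$ to balance the two terms gives regret $\tilde O\big(\sqrt{n^3m_1^2K\,L(H)}\big)$. The algorithm never refers to $A_2$. If the opponent is stationary, we may therefore apply the theorem to the MDP he induces, and the agent learns a best response.

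## 5 Reinforcement Learning in Undiscounted Stochastic Games

When the length of a play is unknown, no single rate will do. [Mertens & Neyman 1981] let the rate depend on a counter, which records how far the rewards have exceeded the values. We borrow their counter and their rate function. The agent does not know the values, so it drives the counter with its own function $u$. This function may jump from step to step, but the argument only needs $\Phi$ to vary slowly with the rate.

In this section the agent knows $m_2$ and a number $p_{\min}>0$ such that every nonzero transition probability is at least $p_{\min}$. It does not know which transitions are possible.

**Definition 5.1** A *grid game* has mean rewards that are multiples of $\beta$, and transition laws proportional to vectors with entries in $Q_{p_{\min}}$. Let $\Theta$ be the set of grid games. At rate $\lambda$, a grid game $\theta$ with value $v^\theta_\lambda$ and optimal policy $x^*$ supplies the hypothesis
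$$x_\theta=(1-\beta\lambda)x^*+\beta\lambda\cdot\text{uniform},\qquad V_\theta=W_{v^\theta_\lambda}.$$
Write $\Phi^\lambda$ for the corresponding function $\Phi$.

Let $\lambda(c)=1/(c\ln^2c)$.

**Lemma 5.1 (Slow Variation)** *There is $M\ge10$, depending only on $n,m_1,m_2,p_{\min}$ and $\epsilon$, such that $1/\ln M\le\epsilon$ and $4\lambda(M)\le\epsilon$, and such that whenever $c\ge M$ and $|c'-c|\le4$:*

1. $\|\Phi^{\lambda(c')}-\Phi^{\lambda(c)}\|\le\epsilon\lambda(c)$;
2. $1/\ln c'\le1/\ln c-\lambda(c)(c'-c)+\epsilon\lambda(c)$;
3. $\|\Phi^{\lambda(c)}-\Phi^{\lambda(M)}\|\le\epsilon$, *and* $\|v^\theta_{\lambda(c)}-v^\theta_0\|\le\zeta$ *for all $\theta$.*

**Proof:** From the definition of $F$, uniformly in $w$ and $s$,
$$|\Phi^\lambda(w,s)-\Phi^{\lambda'}(w,s)|\le4n\max_\theta\|v^\theta_\lambda-v^\theta_{\lambda'}\|.$$
Since $\Theta$ is finite, part 3 follows from the convergence in Theorem 2.2.

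The derivative of $\lambda(c)$ is $O(\lambda(c)/c)$. So by the same theorem, the derivative of $v^\theta_{\lambda(c)}$ in $c$ is $O(\lambda(c)^{1/\ell}/c)$, which is $o(\lambda(c))$. The derivative of $1/\ln c$ is $-\lambda(c)$. Parts 1 and 2 follow, because $\lambda(c')/\lambda(c)\to1$ uniformly over $|c'-c|\le4$ as $c\to\infty$. ■

**Algorithm 5.1** Let $N_0=\lceil4/(\epsilon^2\lambda(M))\rceil$. Run Algorithm 3.2 with the following routine.

1. Set $c_1=M$.
2. At time $t$ make a balancing step at rate $\lambda_t=\lambda(c_t)$. Let $u_t$ be the function it uses.
3. Put $\xi_t=r_t-u_t(s_{t+1})+4\epsilon$ and $c_{t+1}=\max\{M,c_t+\xi_t\}$.
4. When the play ends, use $q_t=1/N$.

Earlier guarantees for undiscounted SGs assume observed actions together with irreducibility or a finite diameter [Brafman & Tennenholtz 2001; Pivazyan & Shoham 2002; Wei, Hong & Lu 2017; Jafarnia-Jahromi, Jain & Nayyar 2021]. For reachability objectives, [Asadi, Chatterjee & Kebis 2026] have both players take part in the learning. The next theorem needs none of these assumptions.

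**Theorem 5.2 (Main, Undiscounted)** *Let $G$ be any SG whose nonzero transition probabilities are at least $p_{\min}$. Against every opponent, with probability at least $1-\delta$ the undiscounted regret of Algorithm 5.1 is at most*
$$11\epsilon K+O\Big(\frac{n^2m_1}{\epsilon}\ln\frac1\epsilon\,\Big[n^2m\Big(L(1/p_{\min})+\ln\frac n\epsilon\Big)+\ln\frac K\delta\Big]\Big).$$
*The bound depends neither on $N_0$ nor on the lengths of the plays.*

**Proof:** We have $|\Theta|\le\big(|Q_{p_{\min}}|^n(1+1/\beta)\big)^{nm}$. Again it suffices to show that the routine is adequate.

(A) Let $\Psi(w)=\Phi^{\lambda(M)}(w,s_0)$ and $\Phi_t=\Phi^{\lambda_t}(w_t,s_t)$. Note that $-2\le\xi_t\le4$. By (3) and part 1 of Lemma 5.1,
$$\Phi_{t+1}\le\Phi_t+\lambda_t(\xi_t-2\epsilon).$$
Since $c_{t+1}\ge c_t+\xi_t$, part 2 gives
$$1/\ln c_{t+1}\le1/\ln c_t-\lambda_t(\xi_t-\epsilon).$$
So $\Phi_t+1/\ln c_t$ falls by at least $\epsilon\lambda_t$ at every step. Hence $\Phi_t\le\Psi(w_1)+\epsilon-\epsilon\sum_{i<t}\lambda_i$. Now apply (4), the bound $4\lambda_t\le\epsilon$ and part 3. We obtain
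$$\Psi(w_{t+1})\le\Psi(w_1)+u_t(s_{t+1})-g+3\epsilon-\epsilon\sum_{i<t}\lambda_i.\tag{5}$$

Let $I$ be the number of times $t\le N$ with $c_{t+1}=M$. At those times $c_{t+1}-c_t\le0\le\xi_t+2$. At all other times $c_{t+1}-c_t=\xi_t$. Since $c_{N+1}\ge c_1$,
$$\sum_{t\le N}u_t(s_{t+1})\le\sum_{t\le N}r_t+4\epsilon N+2I.\tag{6}$$

The counter equals $M$ at $I+1$ distinct indices in $\{1,\dots,N+1\}$. Therefore
$$\sum_{t\le N}\sum_{i<t}\lambda_i=\sum_{i\le N}(N-i)\lambda_i\ge\lambda(M)\,\frac{I(I-1)}2.$$
Moreover, maximizing over $I$ gives
$$2I-\epsilon\lambda(M)\frac{I(I-1)}2\le\frac4{\epsilon\lambda(M)}\le\epsilon N.$$
Average (5) over $t\le N$, and use (6) and the last two displays. By convexity,
$$\Psi(w^+)\le\frac1N\sum_t\Psi(w_{t+1})\le\Psi(w_1)+R-g+8\epsilon.$$

(B) Given a subgame $\hat G$, round its mean rewards down to multiples of $\beta$. Round its nonzero transition probabilities up to $Q_{p_{\min}}$ and normalize. This gives a grid game $\theta$. The two games have the same zero probabilities, and their other probabilities have ratios in $[1-\beta,1/(1-\beta)]$.

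Mixing in the uniform policy moves each $P'(j)$ and the mean reward by at most $\beta\lambda$. So condition 1 of Theorem 4.1 holds with $G=\theta$ and $G'=\hat G$, and condition 2 is trivial. Thus $\theta$ is sound in $\hat G$ at every rate.

The same argument applies with the two games exchanged. Lemma 4.2 then gives $v^\theta_\lambda\ge\hat v_\lambda-2\zeta-\epsilon$ for all $\lambda$, and hence also in the limit $\lambda\to0$. By part 3 of Lemma 5.1, at every rate the routine uses,
$$V_\theta\ge v^\theta_0-3\zeta\ge\hat v_0-\epsilon-5\zeta\ge\hat v_0-2\epsilon.\qquad■$$

The theorem also has an offline reading. The policy $\pi_k$ used in play $k$ is determined before that play begins. Call the *worth* of a policy the infimum of its expected return from a fixed state $s$, over all opponents and all lengths $N\ge N_0$.

Suppose the opponent starts every play at $s$ and comes within $\epsilon$ of this infimum. Take $K$ large enough that the regret bound is at most $12\epsilon K$. Taking expectations, a uniformly chosen $\pi_k$ has expected worth at least $v_0(s)-13\epsilon-\delta$. So polynomially many plays against a strong opponent produce a policy that is near-optimal for all long horizons at once.

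## 6 Reinforcement Learning in a Single Play

In one infinite play an early mistake may be permanent, so no agent can always secure the value of the initial state. It can still secure the value of every state that keeps returning.

We keep the setting of Section 5. Let $\Psi_s(w)=\Phi^{\lambda(M)}(w,s)$ and $B'=\kappa^{-1}\ln(n|\Theta|/\delta)$.

**Algorithm 6.1** Each state $s$ has a target $U(s)$, initially 1, and weights $w^s$, initially $1/|\Theta|$. An *attempt* from $s$ follows steps 1 to 3 of Algorithm 5.1 with $s_0=s$ and $g=U(s)$. It updates $w^s$ and does no averaging. It ends after time $t$ in the first of these cases that applies.

1. $\Psi_s(w^s)<-B'$. In this case $U(s)$ becomes $\max\{U(s)-\epsilon,0\}$ and $w^s$ is reset.
2. $u_t(s_{t+1})\le U(s)-4\epsilon$.
3. $U(s_{t+1})>U(s)$.

A new attempt then starts from the current state.

**Theorem 6.1 (Single Play)** *Against every opponent, with probability at least $1-\delta$,*
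$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}r_t\ge\max\{v_0(s):s\text{ is visited infinitely often}\}-11\epsilon.$$

**Proof:** Let $\theta$ be given by (B) for $G$ itself. Suppose $U(s)$ reaches a level at most $\max\{v_0(s)-2\epsilon,0\}$. From then until the next reset, $1/w^s_\theta$ is a supermartingale by Theorem 3.3. By (2) and the maximal inequality, such a reset occurs with probability at most $\delta/n$. So with probability at least $1-\delta$, case 1 occurs finitely often and $U\ge v_0-3\epsilon$ at all times. Assume this event.

Let $g$ be the largest final target among the states visited infinitely often. We claim that some attempt with target at least $g$ never ends. Otherwise, by case 3, infinitely many attempts with target $g$ start from some state $s$. All late attempts from $s$ end by case 2. By (5) each of them lowers $\Psi_s(w^s)$ by at least $\epsilon$. This forces case 1 again, a contradiction.

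During the endless attempt $\Psi_s\ge-B'$, so (5) shows that $\sum_i\lambda_i$ is finite. The counter therefore equals $M$ only finitely often. Also $u_t(s_{t+1})>g-4\epsilon$ throughout. By (6), the lower limit of the average reward is at least $g-8\epsilon$. ■

Knowledge of $p_{\min}$ cannot be dropped here, even for error $1/4$ and probability $3/4$. Consider a game in which the agent at a home state may stay, for reward $1/2$, or leave, for reward 1. Once it has left, the opponent may send it home, for reward 1, or hold it, for reward 0. Each hold leads with probability $p$ to an absorbing state with reward 1. The value at home is $1/2$ if $p=0$ and 1 if $p>0$.

Let the opponent answer a departure at time $t$ with $t^2$ holds. When $p=0$, infinitely many departures give lower limit 0. So for a successful agent there is a $T$ such that, with probability at least $1/2$, it never leaves after time $T$. For small $p>0$ the same trajectories have probability at least $\frac12(1-p)^{T+T^2}>\frac14$, and they earn only $1/2$.

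## 7 How Long the Opponent Can Hide

For fixed $n,m,\epsilon$ and $\delta$, Theorems 4.3 and 5.2 need $O(\log\log H)$ and $O(\log\log(1/p_{\min}))$ plays. We show that an unseen opponent can force this many, by making the agent locate a time scale through binary search.

**Definition 7.1** The game $G_p$ has a starting state with reward $1/2$ and two absorbing states, *win* and *loss*, with rewards 1 and 0. The transitions from the starting state are as follows. With the remaining probability the state does not change.

| | $+$ | $-$ | $0$ |
|---|---|---|---|
| wait | win with probability $p$ | loss with probability $p$ | no change |
| jump | loss | win | win or loss, equally likely |

The value is $1/2$ in both settings. The agent secures it by jumping with probability $p/(1+p)$, and the opponent by playing $0$.

**Theorem 7.1 (Lower Bound)** *Let $H$ be sufficiently large and $K=\lfloor\frac13\log_2\log_2H\rfloor$. For every agent there are a game $G_p$, with all nonzero transition probabilities at least $1/H$, and an opponent, such that the expected regret is at least $K/10$. This holds in the discounted setting with horizon $H$. It also holds in the undiscounted setting with any fixed length $N\ge H$.*

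**Proof:** Let $J=\lfloor(\log_2H)^{3/4}\rfloor$, so that $J^{2J+2}\le H$. Draw $p$ uniformly from $\{J^{-2},J^{-4},\dots,J^{-2J}\}$. Every play begins in the starting state.

The agent observes nothing new while it waits in that state. So, given its observations in earlier plays, its behavior there is described by the law of the planned time $T\in\{1,2,\dots,\infty\}$ of its first jump. Let $\mu$ be the least integer with $P(T\le\mu)\ge1/2$, capped at $J^{2J+1}$. Then $P(T\ge\mu)\ge1/2$. The opponent distinguishes three cases.

- *Early*, if $\mu p\le1/J$. He plays $+$ for $\mu$ steps and then $0$.
- *Late*, if $\mu p\ge J$. At each time before $\mu$ he independently plays $-$ with probability $2/(\mu p)$. Otherwise he plays $0$.
- *Hit*, in the remaining case. He plays $0$. For each $\mu$, at most one value of $p$ is a hit.

We compare this with an idealized play. In the early case, waiting never leads to a win. In the late case, a jump is always a fair coin toss. Each change alters the law of the agent's observations by at most $1/J$ in total variation. Over $K$ plays the difference is at most $K/J$.

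In an idealized late play, waiting before time $\mu$ loses with probability $2/\mu$ per step, whatever $p$ is. So every idealized play depends on $p$ only through its case. Fix all randomness other than $p$. Until the first hit, the idealized plays follow a binary decision tree with fewer than $2^K$ nodes. Each node is a hit for at most one $p$. So a hit occurs with probability at most $2^K/J$.

In the early case $\mu$ is below its cap, so the agent jumps to the loss state with probability at least $1/2$. In the late case it reaches the loss state while waiting with probability at least
$$\tfrac12\big(1-(1-2/\mu)^{\mu-1}\big)\ge\tfrac14.$$
All other absorptions are fair. In both cases the expected reward at each time after $\mu$ is therefore at most $3/8$. The first $\mu$ steps have weight at most $\mu/H\le1/J$ in the return.

Hence each real play has expected return at most $3/8+(1+2^K+K)/J$. This is at most $2/5$ for large $H$. Since $\hat v\ge1/2$ at the starting state, some value of $p$ gives expected regret at least $K/10$. ■

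## 8 Summary

Learning and collecting reward can be separated in every finite zero-sum SG. Collecting may take doubly exponential time. Learning takes polynomially many plays, up to an unavoidable doubly logarithmic factor, even when the opponent is unseen and the horizon is unknown.

We have not optimized the powers of $n$ and $m$, and we have not estimated the minimum length $N_0$ in the undiscounted case. Our algorithms keep exponentially many weights. Whether the same bounds can be reached with polynomial computation per step is left open.
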